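# Optimality of Generalized Cross Validation for the Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**We prove that, under normal errors, the support vector regression (SVR) can be tuned optimally by counting its elbow points. For kernels with regularly decaying eigenvalues, generalized cross validation (GCV) asymptotically matches the best fit on the solution path. For an arbitrary kernel, it loses at most an explicit constant factor and, up to logarithms, an additive term $n^{1/3}$. Both losses are sharp.**

## 1 Introduction

The support vector regression (SVR) is a standard method for estimating a function from noisy data, and its accuracy depends heavily on its tuning parameters. Given data $(x_1,y_1),\ldots,(x_n,y_n)$ with kernel matrix $K$, the vector of fitted values is $f=\beta_0\mathbf 1+K\theta/\lambda$, where $(\beta_0,\theta)$ solves

$$\min_{\beta_0,\theta}\ \sum_{i=1}^n|y_i-f_i|_\epsilon+\frac1{2\lambda}\theta^{\mathsf T}K\theta,\qquad |r|_\epsilon=\max(|r|-\epsilon,0).\tag{1.1}$$

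Gunter and Zhu (2007) showed how to follow the solution as $\lambda$ varies. They also proved that $\sum_i\partial f_i/\partial y_i$ equals the number $m$ of elbow points, those with $|y_i-f_i|=\epsilon$. They proposed choosing $\lambda$ to minimize the criterion of Craven and Wahba (1979),

$$\mathrm{GCV}=\frac{\|y-f\|^2}{(1-m/n)^2}.\tag{1.2}$$

In their experiments, this did almost as well as a large validation set. The same count is used in kernel quantile regression (Li, Liu, & Zhu, 2007).

Existing theory does not explain this success. The classical optimality theorems concern linear smoothers (Li, 1986; Kneip, 1994). Tibshirani and Rosset (2019) study the optimism caused by minimizing the risk estimate of Stein (1981). Bellec and Zhang (2021) prove oracle inequalities for finitely many Lipschitz estimators, and Barnhard (2026) treats continuous families under regularity bounds. Bellec and Shen (2022) treat smooth losses with gaussian designs.

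The SVR presents three obstacles. Its Jacobian is an oblique projection whose norm can be arbitrarily large. The count $m$ is discontinuous in $\lambda$. Finally, support vector paths can have exponentially many pieces (Gärtner, Jaggi, & Maria, 2012). To our knowledge, no oracle inequality has been proved for criterion 1.2.

Let $y=\mu+z$, where $\mu\in\mathbb R^n$ is arbitrary and $z\sim N(0,I)$. Unit variance is only a choice of scale, which GCV does not need to know. Write $L=\|f-\mu\|^2$ for the loss, $L^*$ for its infimum along the path, and $\hat L$ for the loss of the selected fit. Put

$$\rho(\epsilon)=2\varphi(\epsilon)^2/\bar\Phi(\epsilon),\tag{1.3}$$

where $\varphi$ is the standard normal density and $\bar\Phi$ its upper tail. This letter makes three contributions:

- We find an exact exponential identity for $m$. It implies that $m$ tracks the realized optimism $\langle z,f-\mu\rangle$ uniformly along the path, for every kernel and design.
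- Under an eigenvalue condition that covers radial basis kernels, and spline kernels on regular designs, we prove that $\hat L/L^*\to1$. All that is required of $\mu$ is that $L^*$ be $o(n)$ and grow faster than a specified power of $\log n$. The tube width and the kernel parameters may be tuned together with $\lambda$.
- With no eigenvalue condition, we prove that $\hat L/L^*\le1/(1-\rho(\epsilon))+o(1)$ when $n^{1/3}(\log n)^{2/3}\ll L^*\ll n$. The constant and the exponent $1/3$ are best possible, and normality cannot be dropped. A change in the denominator of equation 1.2 reduces the constant to 1.

Several ideas are borrowed. The identity is a gaussian change of variables in the tradition of Ramer (1974) and Üstünel and Zakai (2000), and it resembles the conic Steiner formulas of McCoy and Tropp (2014). Conditioning on the interpolated points goes back to Koenker and Bassett (1978). Our treatment of near ties follows the style of smoothed analysis (Beier & Vöcking, 2006).

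A heuristic example shows where the constant and the exponent come from. Take $K=I$, $\mu=0$, and $s=1/\lambda$ small. Then $L\approx2\bar\Phi(\epsilon)ns^2$ and $m\approx2\varphi(\epsilon)ns$. We will see that GCV measures $L-m^2/n$, which here is about $(1-\rho(\epsilon))L$. Also, $m$ fluctuates by about $\sqrt m$, which exceeds $L$ until $L$ reaches order $n^{1/3}$. For ridge regression with this kernel, GCV is constant in $\lambda$ and cannot distinguish the sample mean from the interpolant. The SVR therefore has a guarantee that ridge regression lacks.

Section 2 studies the elbow count. Section 3 gives the oracle inequalities, and section 4 shows that they are sharp. Section 5 is a discussion, and the proofs are in the appendix.

## 2 Degrees of Freedom

**2.1 Problem Setup.** A *candidate* is a pair $\omega=(A,\epsilon)$, where $\epsilon>0$ and $A=K/\lambda$ is any positive semidefinite matrix. With $r=y-f$, the optimality conditions are

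$$f=\beta_0\mathbf 1+A\theta,\qquad \mathbf 1^{\mathsf T}\theta=0,\qquad \theta_i\in\partial|r_i|_\epsilon\ \text{ for all } i.\tag{2.1}$$

The vector $A\theta$ is unique, and the optimal intercepts are the medians of the $2n$ numbers $y_i-(A\theta)_i\pm\epsilon$. Like Gunter and Zhu, we take a boundary value. We use the smallest, so that

$$\text{the $n$th smallest of the $2n$ numbers } r_i\pm\epsilon \text{ is } 0.\tag{2.2}$$

Conditions 2.1 and 2.2 determine $f$, and the elbow set $\mathcal E=\{i:|r_i|=\epsilon\}$ is never empty.

For $i\notin\mathcal E$, let $I_i$ be the interval containing $r_i$ among $(-\infty,-\epsilon)$, $(-\epsilon,\epsilon)$, and $(\epsilon,\infty)$. Then $\theta_i=-1,0,1$, respectively. The *pattern* of $y$ records $\mathcal E$, the signs of the residuals on $\mathcal E$, and the intervals $I_i$. We write

$$u=f-\mu,\quad L=\|u\|^2,\quad S=\langle z,u\rangle,\quad m=|\mathcal E|,\quad \gamma=m/n,\quad \ell=\log n .$$

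Fix $a\ge1$, an integer $d\ge1$, and $0<\epsilon_0\le\epsilon_1$. We select from a nonrandom set $\Omega$ of candidates with two properties:

1. Every candidate has $\|A\|\le n^a$ in operator norm and $\epsilon\in[\epsilon_0,\epsilon_1]$.
2. For each $0<h\le1$, $\Omega$ contains an $h$-net with at most $(2n^a/h)^d$ elements, in the distance $\|A-A'\|+|\epsilon-\epsilon'|$.

For any kernel, the path $\lambda\ge\|K\|n^{-a}$ qualifies with $d=1$. Tuning $\epsilon$ and the width of a radial basis kernel as well, over compact subintervals of $(0,\infty)$, gives $d=3$.

*With high probability* means with probability at least $1-n^{-b}$ for all large $n$, where $b$ may be prescribed at will. The positive constants $C$ and $c$ may change from line to line. They and the threshold for $n$ depend only on $a,b,d,\epsilon_0,\epsilon_1$ and, where these occur, on the parameters $\eta,\gamma_0,R$ below. They do not otherwise depend on the kernel, the design, or $\mu$.

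If $\|\mu\|$ and the condition number of $K$ are bounded by a power of $n$, the lower limit on $\lambda$ excludes no fit. Indeed, $\theta^{\mathsf T}K\theta\le2\lambda\|y\|_1$, so for large $a$ we have $\|\theta\|_\infty<1$ at $\lambda=\|K\|n^{-a}$ with high probability. For smaller $\lambda$, the same $f$ satisfies condition 2.1 after $\theta$ is rescaled.

**2.2 An Exact Identity.** The fit uses a point off the elbows only through the interval containing its residual.

**Lemma 1.** *Fix a candidate. The set of $y$ with a given pattern has the form*

$$\{y:\ y_{\mathcal E}\in U,\ \ y_i-F_i(y_{\mathcal E})\in I_i\text{ for all }i\notin\mathcal E\},$$

*with $U$ convex and $F$ affine, and $f=F(y_{\mathcal E})$ on this set. Given the pattern and $y_{\mathcal E}$, the errors $z_i$, $i\notin\mathcal E$, are therefore independent standard normal variables conditioned to lie in $u_i+I_i$.*

**Theorem 1.** *For every candidate, every $\mu$, and every $t>-1$,*

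$$\mathrm E\left[(1+t)^m\exp\left(-tS-\tfrac12t^2L\right)\right]=1.\tag{2.3}$$

The first derivative at $t=0$ gives the unbiasedness result of Gunter and Zhu, $\mathrm Em=\mathrm ES$. The second gives $\mathrm E(S-m)^2=\mathrm E(m+L)$, an instance of the second-order Stein formula of Bellec and Zhang (2021). The full identity gives exponential tails that involve no Lipschitz constant.

**2.3 The Whole Path.** Although the path may have exponentially many pieces, polynomially many fixed candidates approximate every fit and every elbow count.

**Lemma 2.** *There is a nonrandom $\Omega_0\subset\Omega$ with $|\Omega_0|\le n^C$ such that, with high probability, every $\omega\in\Omega$ has a neighbor $\omega'\in\Omega_0$ with $\|f-f'\|\le n^{-2}$ and $|m-m'|\le2d$.*

**Theorem 2.** *With high probability, for all $\omega\in\Omega$ and all $t\in[1/n,1]$,*

$$|S-m|\le t(m+L)+C\ell/t.\tag{2.4}$$

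## 3 Model Selection

Alongside GCV we consider the criterion of Rice (1984),

$$\mathrm{RC}=\|y-f\|^2/(1-2\gamma).$$

Set $\mathrm{GCV}=\infty$ when $\gamma=1$, and $\mathrm{RC}=\infty$ when $\gamma\ge1/2$. The criteria are discontinuous, so we call a candidate *selected* if its criterion is within 1 of the infimum over $\Omega$. This includes every exact minimizer.

Since $\|y-f\|^2=\|z\|^2-2S+L$, finite values of the criteria satisfy

$$(1-\gamma)^2(\mathrm{GCV}-\|z\|^2)=L-\frac{m^2}n-2(S-m)+(2\gamma-\gamma^2)(\|z\|^2-n),\tag{3.1}$$

$$(1-2\gamma)(\mathrm{RC}-\|z\|^2)=L-2(S-m)+2\gamma(\|z\|^2-n).\tag{3.2}$$

By theorem 2, $m^2/n$ is close to $S^2/\|z\|^2$. Thus GCV overlooks the component of $u$ parallel to the noise. The SVR, however, sees most errors only through a three-level quantizer, which prevents $u$ from aligning with $z$. Let $\rho$ be the maximum of $\rho(\epsilon)$ on $[\epsilon_0,\epsilon_1]$.

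**Lemma 3.** *For each $\gamma_0<1$ there is $c_0>0$, and for each $\eta>0$ there is $\delta_0>0$, such that with high probability all $\omega\in\Omega$ satisfy:*

*(i) If $\gamma\le\gamma_0$ and $L\le4n$, then $S^2/n\le(1-c_0)L+1$.*

*(ii) If $L\le\delta_0n$, then $S^2/n\le(\rho+\eta)L+1$.*

For the usual kernels, more is true. Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$, and let $\alpha_1\ge\cdots\ge\alpha_{n-1}$ be the eigenvalues of $\Pi A\Pi$ on $\mathbf 1^\perp$. For a constant $R$ and an integer $k_0\ge1$ that may grow with $n$, consider the condition

$$\sum_{j>k}\alpha_j\le Rk\alpha_k+k_0\qquad\text{for all }k_0\le k<n\text{ and all }\omega\in\Omega.\tag{3.3}$$

This is essentially a bound on the effective ranks of Bartlett, Long, Lugosi, and Tsigler (2020). The $\alpha_j$ interlace the eigenvalues of $A$, so it holds in the following cases:

- If the eigenvalues of $K$ are within constant factors of a multiple of $j^{-q}$, with $q>1$, we may take $k_0=1$. Spline kernels at equally spaced points behave in this way (Utreras, 1983).
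- If $K$ has finite rank, we may take $k_0$ to be the rank.
- For the radial basis kernel, with width bounded below and any design in a fixed bounded subset of $\mathbb R^p$, we may take $k_0=O(\ell^p)$. To see this, expand the factor of the kernel that is exponential in $\langle x,x'\rangle$ and truncate at degree $O(\ell)$. This writes $A$ as a matrix of rank $O(\ell^p)$ plus a positive semidefinite matrix of trace at most 1.

**Lemma 4.** *Under condition 3.3, with high probability, $m\le C(L+\ell+k_0)$ for all $\omega\in\Omega$.*

We can now state the main result. Let $L^*=\inf_\Omega L$ be the smallest realized loss.

**Theorem 3.** *For each $\eta>0$ there are $C,\delta>0$ such that the following hold with high probability for every selected candidate, provided that $L^*+\Delta_n\le\delta n$.*

*(a) Under condition 3.3, GCV satisfies*
$$\hat L\le(1+\eta)L^*+C\Delta_n,\qquad\Delta_n=k_0+\log n.$$

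*(b) Without condition 3.3, GCV satisfies*
$$\hat L\le\left(\frac1{1-\rho}+\eta\right)L^*+C\Delta_n,\qquad\Delta_n=n^{1/3}(\log n)^{2/3}.$$

*(c) Without condition 3.3, RC satisfies $\hat L\le(1+\eta)L^*+C\Delta_n$, with $\Delta_n$ as in part b.*

In parts a and c, it follows that $\hat L/L^*\to1$ in probability whenever $L^*/n\to0$ and $L^*/\Delta_n\to\infty$ in probability.

The number $\rho(\epsilon)$ is the efficiency of the $\epsilon$-insensitive location estimate under normal errors. Numerically, its maximum is about 0.81, near $\epsilon=0.612$ (Smola, Murata, Schölkopf, & Müller, 1998). Hence $1/(1-\rho)<5.3$ for every range of tube widths.

## 4 Sharpness

The constant, the remainder, and the normality assumption in theorem 3b are all needed.

**Theorem 4.** *Let $\Omega=\{(K/\lambda,\epsilon):\lambda\ge1\}$.*

*(a) For every $\epsilon>0$ and $0<\eta<1$, there are sequences of $K$ and $\mu$, with $\|K\|$ polynomial in $n$, such that with probability tending to 1, GCV has*
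$$L^*\le(1+\eta)\sqrt n\qquad\text{and}\qquad\hat L\ge\frac{1-\eta}{1-\rho(\epsilon)}\sqrt n.$$

*(b) Let $K=I$, $\mu=0$, and $\epsilon>0$. Then $L^*=O_P(1)$, but for large $n$ both GCV and RC have $\hat L\ge cn^{1/3}/(\log n)^2$ with probability at least $1/3$.*

*(c) Let $K=I$ and $\mu=0$. Suppose instead that the errors are independent with a common positive, continuous, symmetric density of variance 1 that is not normal. Then there are $\epsilon>0$ and $c>0$, depending on this density, for which $L^*=O_P(1)$ and GCV has $\hat L\ge cn$ with probability tending to 1.*

## 5 Discussion

Theorem 3 justifies the selection rule of Gunter and Zhu as they proposed it, with no estimate of the variance and no cap on the degrees of freedom. No cap is needed because each elbow point adds $\epsilon^2$ to the residual sum of squares, which keeps GCV away from $m=n$. When little is known about the spectrum of the kernel, RC has the better guarantee at the same computational cost.

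Three limitations remain. The loss is measured at the design points, as in Li (1986). For extremely ill-conditioned kernels, we cover only polynomially small $\lambda$. The remainders in theorems 3b and 4b differ by a power of $\log n$.

## Appendix: Proofs

We use gaussian concentration: a 1-Lipschitz function $G$ of a standard normal vector has variance at most 1 and satisfies $\mathrm P(|G-\mathrm EG|>s)\le2e^{-s^2/2}$ (Boucheron, Lugosi, & Massart, 2013). In particular, $|\|z\|^2-n|\le C\sqrt{n\ell}$ with high probability. An intersection of $n^C$ events that hold uniformly with high probability also holds with high probability.

**A.1 Proof of Lemma 1.** Once the pattern is fixed, condition 2.1 is a system of linear equations and inequalities in $(y,\beta_0,\theta)$. Condition 2.2 depends only on the pattern. So the cell of $y$ with this pattern is convex, and $f$ is affine on it.

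Let $y,y'$ lie in the cell, with $y_{\mathcal E}=y'_{\mathcal E}$. Then $f_i=f_i'$ on $\mathcal E$ and $\theta_i=\theta_i'$ off $\mathcal E$. Hence

$$0=\langle\theta-\theta',f-f'\rangle=(\theta-\theta')^{\mathsf T}A(\theta-\theta'),$$

and $A\theta=A\theta'$. Since $\mathcal E$ is nonempty, the intercepts also agree, so $f=f'$.

Conversely, moving the $y_i$, $i\notin\mathcal E$, within $f_i+I_i$ preserves conditions 2.1 and 2.2 with the same $(\beta_0,\theta)$. This gives the form of the cell. The conditional law follows from the independence of the $z_i$.

**A.2 Proof of Theorem 1.** Write $f_A(y)$ for the fit, and let $T(y)=y+tf_A(y)$. The vector $(1+t)f_A(y)$ has the same residuals against $T(y)$ as $f_A(y)$ has against $y$. It therefore satisfies conditions 2.1 and 2.2 for the matrix $(1+t)A$, with the same $\theta$. Thus

$$f_{(1+t)A}(T(y))=(1+t)f_A(y).$$

It follows that $y'\mapsto y'-\frac t{1+t}f_{(1+t)A}(y')$ is a left inverse of $T$. The same argument with $(1+t)A$ and $-t/(1+t)$ shows that it is a right inverse. So $T$ is a bijection of $\mathbb R^n$.

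On each cell of lemma 1, $T$ is affine. It multiplies $y_{\mathcal E}$ by $1+t$, up to a constant shift, and it shifts the other coordinates by a function of $y_{\mathcal E}$. It therefore multiplies volume by $(1+t)^m$. Let $\varphi_n$ be the $N(0,I)$ density. Summing over the finitely many cells,

$$1=\int\varphi_n\big(y'-(1+t)\mu\big)\,dy'=\int(1+t)^m\varphi_n(z+tu)\,dz.$$

Since $\varphi_n(z+tu)=\varphi_n(z)e^{-tS-t^2L/2}$, this is equation 2.3.

**A.3 Proof of Lemma 2.** The vector $\theta$ maximizes the dual objective

$$\theta^{\mathsf T}y-\epsilon\|\theta\|_1-\tfrac12\theta^{\mathsf T}A\theta$$

over $\Theta=\{\theta\in[-1,1]^n:\mathbf 1^{\mathsf T}\theta=0\}$. Let $\omega,\omega'$ be within distance $h\le1$. Let $\theta,\theta'$ maximize their objectives over any common closed convex subset of $\Theta$. Adding the two variational inequalities gives

$$\langle\theta-\theta',A\theta-A'\theta'\rangle\le n|\epsilon-\epsilon'|.$$

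Therefore $(\theta-\theta')^{\mathsf T}A(\theta-\theta')\le2nh$, and

$$\|A\theta-A'\theta'\|\le\sqrt{2n^{a+1}h}+h\sqrt n\le\zeta:=3\sqrt{n^{a+1}h}.\tag{A.1}$$

Take the subset to be $\Theta$ itself. The intercept is an order statistic, so it changes by at most $\zeta+h\le2\zeta$. Hence $\|f-f'\|_\infty\le3\zeta$.

Call $i$ a *near tie* for $\omega$ if $0<\big||r_i|-\epsilon\big|\le4\zeta$. An elbow point of either candidate is an elbow point or a near tie of the other. Let $\Omega_0$ be the $h$-net. We show that it is unlikely that any candidate has $k=2d+1$ near ties.

Suppose $\omega$ has a set $B$ of $k$ near ties. Choose $j\in\mathcal E$, so that $j\notin B$, and let $\omega'\in\Omega_0$ be within $h$ of $\omega$. We have $\theta_B\in\{-1,0,1\}^B$.

Maximize the dual objective of $\omega'$ over the part of $\Theta$ on which the coordinates in $B$ have these values. Let $g$ be $A'$ times a maximizer. On this subset $y_B$ contributes only a constant, so $g$ is a function of $\omega'$, $B$, $\theta_B$, and the responses outside $B$. Since $\theta$ maximizes the objective of $\omega$ on the same subset, inequality A.1 gives $\|g-A\theta\|\le\zeta$.

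For $i\in B$, the difference $r_i-r_j$ is within $4\zeta$ of $\{0,\pm2\epsilon\}$. Hence $y_i$ is within $8\zeta$ of the three-point set

$$y_j+g_i-g_j+\{0,\pm2\epsilon'\}.$$

For fixed $(\omega',B,\theta_B,j)$, condition on the responses outside $B$. The probability that this happens for all $i\in B$ is at most $(20\zeta)^k$. The union bound is at most

$$(2n^a/h)^d\,n^{k+1}\,3^k\,(20\zeta)^k\le n^C\sqrt h.$$

Choose $h$ to be a negative power of $n$ so small that this is at most $n^{-b}$ and $3\zeta\sqrt n\le n^{-2}$.

**A.4 Proof of Theorem 2.** For $|t|\le1/2$ we have $\log(1+t)\ge t-t^2$. Theorem 1 then gives

$$\mathrm E\exp\{-t(S-m)-t^2(m+L)\}\le1.$$

Apply Markov's inequality with $\pm t$, for all candidates in $\Omega_0$ and all powers of two $t\in[1/(4n),1/2]$. This proves inequality 2.4 for those candidates and those $t$.

For general $\omega$, its neighbor in lemma 2 has $|S-S'|\le1$, $|m-m'|\le2d$, and $L'\le2L+1$. Apply the bound at the neighbor with the power of two in $(t/4,t/2]$.

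We record two consequences. Taking $t=1/2$, and then using $|S|\le2\sqrt{nL}$ and $m\le n$, we get

$$m\le2S+L+C\ell,\qquad m\le5\sqrt{nL}+C\ell.\tag{A.2}$$

**A.5 Proof of Lemma 3.** Fix a candidate in $\Omega_0$, and condition on the pattern and $y_{\mathcal E}$. Let $\nu_i$ and $v_i$ be the conditional mean and variance of $z_i$, and put $V=\sum_iv_i$. On $\mathcal E$ we have $\nu_i=z_i$ and $v_i=0$.

The increasing map that carries $N(0,1)$ to $N(0,1)$ conditioned on an interval is 1-Lipschitz (Caffarelli, 2000). By lemma 1, $z$ is therefore conditionally a 1-Lipschitz image of a standard normal vector, and $v_i\le1$. Let $w$ be a vector determined by the conditioning, and let $P$ be a fixed orthogonal projection. With high probability,

$$|\langle z-\nu,w\rangle|\le C\sqrt\ell\,\|w\|,\qquad\Big|\|P(z-\nu)\|-\Big(\sum_iP_{ii}v_i\Big)^{1/2}\Big|\le C\sqrt\ell.\tag{A.3}$$

Taking $P=I$ and $w=\nu$ gives $\|\nu\|\le3\sqrt n$ and

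$$\|\nu\|^2=\|z\|^2-\|z-\nu\|^2-2\langle z-\nu,\nu\rangle\le n-V+C\sqrt{n\ell}.$$

Taking $w=u$ gives $|S|\le(\|\nu\|+C\sqrt\ell)\sqrt L$. Hence

$$S^2\le\big(n-V+C\sqrt{n\ell}\big)L.\tag{A.4}$$

It remains to bound $V$ below. For each of the three types of interval, $v_i$ is a positive continuous function of $(u_i,\epsilon)$.

For part i, suppose $\gamma\le\gamma_1=(1+\gamma_0)/2$ and $L\le5n$. At least $(1-\gamma_1)n/2$ indices outside $\mathcal E$ have $u_i^2\le10/(1-\gamma_1)$. By compactness, $V\ge cn$.

For part ii, suppose $L\le\tau^3n$ for a small constant $\tau$. At most $\tau n$ indices have $|u_i|>\tau$. The empirical distribution function of the $z_i$ is uniformly within $\tau/2$ of the normal one, except with probability at most $2e^{-n\tau^2/2}$ (Massart, 1990). So for each of the three intervals $J$, at least $(\mathrm P(Z\in J)-3\tau)n$ indices have $I_i=J$ and $|u_i|\le\tau$, where $Z\sim N(0,1)$. Also,

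$$\sum_J\mathrm P(Z\in J)\operatorname{Var}(Z\mid Z\in J)=1-2\bar\Phi(\epsilon)\big(\varphi(\epsilon)/\bar\Phi(\epsilon)\big)^2=1-\rho(\epsilon).$$

For small $\tau$, uniform continuity gives $V\ge(1-\rho-\eta/2)n$.

Inequality A.4 now proves both parts on $\Omega_0$, without the additive 1. When $L\le4n$, passing to the neighbor in lemma 2 changes $L$, $S^2/n$, and $\gamma$ by $o(1)$. Both parts therefore hold on $\Omega$, with $\delta_0=\tau^3/2$.

**A.6 Proof of Lemma 4.** By lemma 2, it suffices to treat a fixed candidate in $\Omega_0$. Keep the notation of section A.5, and set

$$D=L+\ell+k_0,\qquad W=D+m,\qquad\kappa=\varphi(\epsilon)/\bar\Phi(\epsilon),\qquad\bar A=\Pi A\Pi.$$

Note that $\Pi f=\bar A\theta$. We must prove $W\le CD$.

For $i\notin\mathcal E$, the mean of a standard normal conditioned on $u_i+I_i$ equals $\kappa\theta_i$ when $u_i=0$. Its derivative in $u_i$ is $1-v_i$. This derivative is strictly positive, because the mean has a positive derivative in each finite endpoint. Thus $|\nu_i-\kappa\theta_i|\le|u_i|$, and by compactness $v_i\le\bar v<1$ whenever $|u_i|\le1$. On $\mathcal E$ we have $\nu_i=u_i\pm\epsilon$. Together these give

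$$\|\nu-\kappa\theta\|\le C\sqrt W.\tag{A.5}$$

Write $\kappa\theta=z-(z-\nu)-(\nu-\kappa\theta)$. By inequalities A.3 and A.5 and theorem 2, with high probability,

$$|\langle\theta,u\rangle|\le CW,\qquad|\langle\theta,w\rangle|\le C\sqrt W\|w\|\quad\text{for any given nonrandom }w.\tag{A.6}$$

*Step 1: A small loss forces small eigenvalues.* Let $P$ project onto the top $k$ eigenvectors of $\bar A$ in $\mathbf 1^\perp$. All concentration bounds below are taken simultaneously over $k<n$.

If $\alpha_k>0$, then $P\theta=\bar A^+P(\mu+u)$, where $\bar A^+$ is the pseudoinverse. Hence

$$Pz-\kappa\bar A^+P\mu=P(z-\nu)+P(\nu-\kappa\theta)+\kappa\bar A^+Pu.$$

The left side is a $k$-dimensional standard normal vector plus a constant, so its norm is at least $\sqrt k-C\sqrt\ell$. At most $L$ indices have $|u_i|>1$, so $\sum_iP_{ii}v_i\le\bar vk+L$. Inequalities A.3 and A.5 give

$$(1-\sqrt{\bar v})\sqrt k\le C\sqrt W+\kappa\sqrt L/\alpha_k.$$

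There is thus a constant $C_1\ge1$ such that

$$\alpha_k\le C\sqrt{L/k}\qquad\text{whenever }C_1W\le k<n.\tag{A.7}$$

This also holds trivially if $\alpha_k=0$.

*Step 2: The dual vector is near a nonrandom one.* Let $\theta^\circ=(\bar A+I)^{-1}\Pi\mu$ and $H=\bar A(\bar A+I)^{-1}$. Then

$$\Pi u=\bar A(\theta-\theta^\circ)-\theta^\circ,\qquad\theta^\circ=H\theta-(I-H)\Pi u.\tag{A.8}$$

Take the inner product of the second equation with $\theta^\circ$, and use inequality A.6 with $w=H\theta^\circ$. This gives $\|\theta^\circ\|\le C\sqrt W$. The first equation and inequality A.6 with $w=\theta^\circ$ now give

$$\|\bar A^{1/2}(\theta-\theta^\circ)\|^2=\langle\theta-\theta^\circ,\Pi u+\theta^\circ\rangle\le CW.$$

*Step 3: Bounding $S$.* Let $k=\lceil C_1W\rceil$, and suppose first that $k<n$. Put $Q=\Pi-P$. By equation A.8,

$$S=\langle(I-Q)z,u\rangle+\langle\bar A^{1/2}Qz,\bar A^{1/2}(\theta-\theta^\circ)\rangle-\langle Qz,\theta^\circ\rangle.$$

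The projection $I-Q$ has rank $k+1$. Gaussian concentration and step 2 yield

$$S\le C\sqrt{WL}+C\sqrt W\Big(\sum_{j>k}\alpha_j+\alpha_k\ell+\ell\Big)^{1/2}.$$

By inequality A.7 and condition 3.3, $\alpha_k\le C$ and $\sum_{j>k}\alpha_j\le C\sqrt{WL}+k_0$. Hence $S\le CW^{3/4}D^{1/4}$.

If $k\ge n$, then $n\le CW$, and $S\le2\sqrt{nL}$ gives the same bound. In either case, inequality A.2 gives $W\le CW^{3/4}D^{1/4}$, so $W\le CD$.

**A.7 Proof of Theorem 3.** We may assume that $\eta$ is small and prove the claims with $O(\eta)$ in place of $\eta$. We choose $\delta$ last.

In each of equations 3.1 and 3.2, the last two terms together are bounded in absolute value by

$$\xi:=2|S-m|+2\gamma\big|\|z\|^2-n\big|\le3t(m+L)+C\ell/t,\qquad t\in[1/n,1].\tag{A.9}$$

Here we used theorem 2 and $\gamma\sqrt{n\ell}\le\sqrt{m\ell}$.

In part a, use lemma 4 and a small constant $t$. In parts b and c, use inequality A.2, take $t=(\ell/n)^{1/3}$, and note that $15t\sqrt{nL}\le\eta L/2+Ct^2n$. In every case,

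$$\xi\le\eta L+C\Delta_n\qquad\text{on all of }\Omega.\tag{A.10}$$

Take a candidate with $L\le L^*+1$. By inequality A.2, it has $\gamma\le C\sqrt\delta$. For small $\delta$, comparison with this candidate shows that the criterion of any selected candidate exceeds $\|z\|^2$ by at most

$$M=(1+\eta)^2L^*+C\Delta_n.$$

From now on, all quantities refer to a selected candidate. Since $M>0$, equation 3.2 gives $L\le M+\xi$ for RC. With inequality A.10, this proves part c.

For GCV, equation 3.1 gives

$$L-m^2/n\le M+\xi.\tag{A.11}$$

We have $\mathrm{GCV}\le2n$ for small $\delta$, and $\|y-f\|^2\ge\epsilon_0^2m$. Hence $\epsilon_0^2\gamma\le2(1-\gamma)^2$, so $\gamma\le\gamma_0$ for some $\gamma_0<1$ depending only on $\epsilon_0$. Moreover, $m^2-S^2\le2m|S-m|$, so

$$m^2/n\le S^2/n+\xi.\tag{A.12}$$

Let $c_0\le3/4$ be as in lemma 3. It does not depend on $\eta$. If $L>4n$, then $L-m^2/n\ge3L/4$. Otherwise, lemma 3(i) and inequality A.12 give $L-m^2/n\ge c_0L-1-\xi$. In both cases,

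$$c_0L\le M+1+2\xi.$$

Taking $\eta\le c_0/4$, we obtain $L\le C(L^*+\Delta_n)\le C\delta n$.

For small $\delta$, lemma 3(ii) now applies. Inequalities A.10 to A.12 give

$$(1-\rho-3\eta)L\le M+C\Delta_n,$$

which proves part b.

Under condition 3.3, lemma 4 gives $m^2/n\le C(L+\Delta_n)^2/n\le\eta(L+\Delta_n)$ for small $\delta$. Inequality A.11 then gives $(1-2\eta)L\le M+C\Delta_n$, which proves part a.

**A.8 Proof of Theorem 4.** Put $s=1/\lambda\in(0,1]$ and

$$\psi_s(v)=\operatorname{sign}(v)\min\{|v|_\epsilon/s,1\},\qquad\psi(v)=\operatorname{sign}(v)1\{|v|>\epsilon\}.$$

In all three examples, $K$ is block diagonal with an identity block on a set $J$. This set omits $O(n^{1/4})$ indices, and $\mu=0$ on it. By condition 2.1,

$$u_i=\beta_0+s\theta_i,\qquad\theta_i=\psi_s(z_i-\beta_0)\quad(i\in J),\qquad\sum_{i\in J}\theta_i=O(n^{1/4}).$$

The function $\psi_s$ is odd, bounded, and nondecreasing. The derivative of $\mathrm E\psi_s(z_i-\beta)$ in $\beta$ is bounded away from zero for $|\beta|\le1$, uniformly in $s$. Chebyshev's inequality therefore gives

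$$\beta_0=O_P(n^{-1/2})\quad\text{along every nonrandom sequence }s.\tag{A.13}$$

Taking $s=1/n$ shows that $L^*=O_P(1)$ in parts b and c.

*Part a.* We arrange for one large bias to disappear abruptly at a chosen point of the path. Define $s_1$ and $s_2$ by

$$2\bar\Phi(\epsilon)(1-\rho(\epsilon))\,ns_1^2=(1-\eta/2)\sqrt n,\qquad s_2=(1+1/\ell)s_1.$$

Partition the indices into $\{1\}$, two groups $G_1,G_2$ of size $N=\lceil n^{1/4}\rceil$, and the rest, $J$. Let $\mu$ equal $n^{1/4}$ at index 1, $M_1=\ell^3$ on $G_1$, and $M_2=\ell^3+\ell^2$ on $G_2$. With $e_1$ the first coordinate vector, put

$$w_j=\mathbf 1_{G_j}+(-1)^j\frac{n^{1/4}}{\ell^2}e_1,\qquad K=\operatorname{diag}(\mathbf 1_J)+\frac{\ell^3}{Ns_1}\big(w_1w_1^{\mathsf T}+w_2w_2^{\mathsf T}\big).$$

Let $q_j=(s/s_1)\ell^3\langle w_j,\theta\rangle/N$. The fit on $G_j$ is $\beta_0+q_j$, and

$$f_1=\beta_0+n^{1/4}(q_2-q_1)/\ell^2.$$

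With probability tending to 1, $\max_i|z_i|\le\ell/2$. Suppose that $s\le s_2$ and $|\beta_0|\le1$. The number $\langle w_j,\theta\rangle/N$ is within $\ell^{-2}$ of the average of $\theta$ on $G_j$. This average is $1$ if $q_j<M_j-\ell$. It would be $-1$ if $q_j>M_j+\ell$, which is impossible because $q_j$ would then be negative. Therefore

$$q_j=\min\{(s/s_1)\ell^3,M_j\}+O(\ell).$$

So $f_1=o(n^{1/4})$ for $s\le s_1$, and $f_1=(1+o(1))n^{1/4}$ at $s_2$. The two groups contribute $O(N\ell^6)=o(\sqrt n)$ to the loss.

By equation A.13, the loss at $s=1/n$ is $(1+o_P(1))\sqrt n$. This proves the bound on $L^*$. Theorem 3b then gives $\hat L=O(\sqrt n)$ with probability tending to 1. For all candidates with $L=O(\sqrt n)$, equation 3.1 and inequalities A.2 and A.10 give

$$\mathrm{GCV}-\|z\|^2=L-S^2/\|z\|^2+o(\sqrt n)=\operatorname{dist}(u,\mathbb Rz)^2+o(\sqrt n).$$

At $s_2$, equation A.13 shows that $\theta_i=\psi(z_i)$ for all but $o_P(n)$ indices. Hence $\|u-s_1\psi(z)\|^2=o_P(\sqrt n)$. By the law of large numbers, the squared distance at $s_2$ is

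$$ns_1^2\big(2\bar\Phi(\epsilon)-4\varphi(\epsilon)^2+o_P(1)\big)=(1-\eta/2+o_P(1))\sqrt n.$$

Suppose a selected value $\hat s$ were at most $s_1$. The bound on $\hat L$ forces $|\beta_0|\le1$, so $u_1=-(1+o(1))n^{1/4}$. Since $S/\|z\|^2=o(1)$, the first coordinate alone makes the squared distance at least $(1-o(1))\sqrt n$. This contradicts selection, so $\hat s>s_1$.

Finally, $\hat L=o(n)$. As in section A.5, at least $(\bar\Phi(\epsilon)-o_P(1))n$ indices of $J$ have $\theta_i=1$, and the same holds for $\theta_i=-1$. Since $(\beta_0+\hat s)^2+(\beta_0-\hat s)^2\ge2s_1^2$, we get

$$\hat L\ge(2\bar\Phi(\epsilon)-o_P(1))ns_1^2,$$

which proves the claim.

*Part b.* Take $s=\tau n^{-1/3}$ for a small constant $\tau$. Then $L\le(\tau^2+o_P(1))n^{1/3}$, and

$$m-S=\sum_i\big[1\{\epsilon\le|z_i-\beta_0|\le\epsilon+s\}-sz_i\psi_s(z_i-\beta_0)\big]-\beta_0\sum_iz_i.$$

The last term is $O_P(1)$. We may assume $|\beta_0|\le h=\ell/\sqrt n$, and we now replace $\beta_0$ by 0 in the sum.

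By Bernstein's inequality and a union bound over a fine grid, with high probability every interval of length at most $h$ contains its expected number of $z_i$ up to $O(n^{1/4}\ell)$. So the sum of the indicators changes by $O_P(nsh+n^{1/4}\ell)$. The other terms change only for the $O_P(ns)$ indices with $z_i$ within $s+h$ of $\pm\epsilon$, and each changes by $O(h)$. The total change is $o_P(n^{1/3})$.

The new summands are independent, and they have mean zero by Stein's lemma. Their variance is $(2\varphi(\epsilon)+o(1))s$, and their fourth moment is $O(s)$. By Lyapunov's theorem,

$$(m-S)/n^{1/3}\Rightarrow N(0,2\varphi(\epsilon)\tau).$$

Also $\gamma(\|z\|^2-n)=O_P(n^{1/6})$. For small $\tau$ and large $n$, equations 3.1 and 3.2 show that both criteria at $s$ are at most $\|z\|^2-\tau^2n^{1/3}$, with probability at least 0.4.

On the other hand, any candidate with $L\le\delta n^{1/3}/\ell^2$ has $m\le6\sqrt\delta\,n^{2/3}/\ell$ by inequality A.2. Thus $m^2/n=o(n^{1/3})$. Inequality A.9 with $t=\delta^{-1/4}\ell n^{-1/3}$ gives $\xi\le C\delta^{1/4}n^{1/3}$. Both criteria at this candidate are therefore at least $\|z\|^2-C\delta^{1/4}n^{1/3}$. For small $\delta$, it cannot be selected.

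*Part c.* Let $g$ be the density, and put $G(\epsilon)=\int_\epsilon^\infty vg(v)\,dv$. Both $G$ and $g$ have integral $1/2$ over $(0,\infty)$. If $G\le g$ everywhere on this interval, then $G=g$. This would give $g'(v)=-vg(v)$, making $g$ normal. Hence some $\epsilon>0$ has $G(\epsilon)>g(\epsilon)$.

For fixed $s$, equation A.13 and the law of large numbers give

$$\frac{\mathrm{GCV}}n\to\frac{\mathrm E(z_1-s\psi_s(z_1))^2}{\big(1-\mathrm P(\epsilon\le|z_1|\le\epsilon+s)\big)^2}$$

in probability. As $s\downarrow0$, the limit equals $1-4s(G(\epsilon)-g(\epsilon))+o(s)$, so it is below 1 for some $s$. But every candidate has $\mathrm{GCV}\ge(\|z\|-\sqrt L)^2$, and $\|z\|^2/n\to1$. A selected candidate must therefore have $L\ge cn$ with probability tending to 1.
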